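\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\ebar}{\bar\epsilon}
\newcommand{\Dbar}{\bar\Delta}
\newcommand{\pist}{\pi^\star}
\newcommand{\lamst}{\lambda^\star}
\newcommand{\rF}{\rho_{\mathrm{F}}}
\newcommand{\rLS}{\rho_{\mathrm{LS}}}
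\newcommand{\rP}{\rho_{\mathrm{P}}}
\newcommand{\alg}{\textsc{Fedel}}
\newcommand{\pedel}{\textsc{Pedel}}
\newcommand{\compare}{\textsc{Compare}}

\title{Instance-Optimal Policy Identification in Linear MDPs\\ via Fisher Information Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many episodes are needed, on a given linear MDP, to identify an $\eps$-optimal member of an arbitrary finite policy class. Our algorithm, \alg, improves the leading term in the guarantee of Wagenmaker and Jamieson (2022) by at least a factor of the horizon on every instance, under their assumptions. We then determine the optimal leading term, which is the value of an experiment design problem for the Fisher information of the rewards and transitions. Under a stability condition, \alg\ attains this value if it is given a library of transition models, one of which is accurate to a constant factor. When rewards are noisy, no algorithm does better: the coefficients of $\log(1/\delta)$ in our upper and lower bounds agree up to a universal constant and a term of lower order in $1/\eps$. This covers every finite linear MDP with reachable states, where no prior knowledge of the transitions is needed, and infinite MDPs with bounded likelihood ratios. Finally, we show that in large state spaces the optimal leading term cannot be attained without side information.
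\end{abstract}

\section{Introduction}

An agent doing PAC reinforcement learning (RL) interacts with an unknown environment until it can name, with confidence $1-\delta$, a policy whose value is within $\eps$ of the best in a class $\Pi$. The time this takes varies widely among environments of the same size. We would like a formula for it, and one algorithm that achieves that formula on each environment.

For linear MDPs, Wagenmaker and Jamieson \cite{WJ} took the first step. Up to logarithmic factors and a burn-in, their algorithm \pedel\ uses $\rP\log(|\Pi|/\delta)$ episodes, where
\begin{equation}\label{eq:pedel}
\rP:=H^4\sum_{h=1}^H\inf_\omega\max_{\pi\in\Pi}\frac{\|\phi_{\pi,h}\|^2_{\Lambda_h(\omega)^{-1}}}{\Dbar(\pi)^2}.
\end{equation}
Here $\phi_{\pi,h}$ is the mean feature of $\pi$, $\Lambda_h(\omega)$ is the feature covariance of an exploration strategy $\omega$, and $\Dbar(\pi)$ is a floored policy gap. To our knowledge, this is still the best published guarantee of its kind for general policy classes in linear MDPs.

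It is not the true complexity, for two reasons. It pays to evaluate each policy, although only comparisons matter. It also accounts for the unknown transitions by a power of $H$, however much or little they affect those comparisons. The natural remedies are to estimate differences and to weight the regression by variances, but these are not enough. In a linear MDP, seeing that some actions rarely lead to a state constrains how often other actions lead there. A regression that records only the \emph{value} of the next state discards this information, and we will see that doing so can cost a factor of $H^2$.

In this work we give an estimator that retains this information, design the exploration around it, and prove a matching lower bound.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We propose \alg. For any finite $\Pi$, and under the assumptions of \cite{WJ}, its complexity is governed by a quantity $\rLS\le5\rP/H$ that depends on differences between policies (Theorem~\ref{thm:upper}, Proposition~\ref{prop:compare}).
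\item We introduce the \emph{Fisher complexity} $\rF\le3\rLS$. On stable instances, given a library that contains a rough model of the transitions, \alg\ needs only
\[
O\big(\rF\log(1/\delta)\big)+\widetilde O\big(\rF\log|\Pi|\big)
\]
episodes, plus a term of order $\eps^{-4/3}$. On stable instances with noisy rewards, every algorithm needs $\Omega(\rF\log(1/\delta))$ episodes unless $\rF$ is itself of lower order (Theorem~\ref{thm:lower}). No factor of $d$ or $H$ separates the two bounds.
\item We construct instances on which any weighted regression of values is inefficient by a factor of $H^2$. When their state space is large, every algorithm without side information loses the same factor (Proposition~\ref{prop:example}).
\end{itemize}

\section{Related Work}

\paragraph{Instance-Dependent RL in Linear MDPs.}
The closest work is \cite{WJ}, whose setting and elimination scheme we adopt. Wagenmaker and Pacchiano \cite{WP} extend \pedel\ to use offline data, with a complexity of the same form. Taupin et al.\ \cite{TJP} give upper bounds in terms of the dimension and the smallest action gap. Variance-weighted regression yields minimax and variance-dependent regret \cite{He,Zhao}, and Wagenmaker and Foster \cite{WF} study instance-optimal regret over general model classes.

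\paragraph{Instance Optimality in Bandits and Tabular MDPs.}
Designs for differences are nearly optimal in linear and contextual bandits \cite{Soare,Fiez,Li}. For tabular MDPs, Al-Marjani et al.\ \cite{ATK} obtain a lower bound by perturbing rewards, and show that \pedel\ meets it up to a factor $H^5$ and an additive term of order $\eps^{-2}$. Narang et al.\ \cite{Narang} show that reward perturbations do not capture the full complexity. By comparing policies with a reference policy, as we do, they obtain a tabular bound with a factor $H^4$ and an extra leading term. Kone and Jamieson \cite{KJ} are optimal as $\delta\to0$ for exact identification in tabular MDPs. A tabular model has no constraints linking different actions, so the effect we exploit does not arise there.

\paragraph{Efficient Estimation.}
Our estimator combines three classical ideas: optimal instruments \cite{Chamberlain}, working models that affect variance but not validity \cite{LZ}, and the one-step correction used in doubly robust policy evaluation \cite{JL,KU}. We separate search from verification as in Karnin \cite{Karnin}. Finite classes of candidate transitions are standard for low-rank MDPs \cite{Flambe}. Layer-by-layer exploration and design over a finite class of exploration policies appear in \cite{Zanette,QW}.

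\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|z\|_A^2=z^\top Az$, and $\|F\|_\infty=\sup_s\|F(s)\|$. The letters $c,C$ denote positive universal constants. For a vector measure $\mu$ and a vector function $F$, let $\mu[F]=\int\ip{F}{d\mu}$.

\paragraph{Markov Decision Processes.}
An episode starts at a fixed state $s_1$ and has $H$ steps. At step $h$ the agent is in $s_h\in\cS_h$ and takes $a_h\in\cA$. Given $x_h=(s_h,a_h)$, a reward $r_h\in[0,1]$ and a state $s_{h+1}\sim P_h(\cdot|x_h)$ are drawn independently. The sets $\cS_h$ may be infinite and may coincide. We take $\cA$ finite to avoid questions of measurability. Policies are Markov and may be randomized. Their value functions are $V_h^\pi$ and $Q_h^\pi$, with $V_{H+1}^\pi=0$ and $V_0^\pi=V_1^\pi(s_1)$. A \emph{design} $\omega$ is a finite mixture of policies, and $\E_\omega$ is the expectation over one episode played from it.

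\paragraph{PAC Reinforcement Learning.}
Fix $\eps\in(0,1]$ and a class $\Pi$ of at least two policies, with a best member $\pist$. Let
\[
\Delta(\pi)=V_0^{\pist}-V_0^\pi,\qquad \Delta_{\min}=\inf_{\pi\in\Pi\setminus\{\pist\}}\Delta(\pi),\qquad \ebar=\eps\vee\Delta_{\min},\qquad \Dbar(\pi)=\Delta(\pi)\vee\ebar .
\]
An algorithm is $(\eps,\delta)$-PAC if, on every MDP with the given features that satisfies Definition~\ref{def:lin} and Assumption~\ref{asm:rank}, it stops and returns $\wh\pi\in\Pi$ with $\Delta(\wh\pi)\le\eps$ with probability at least $1-\delta$.

\subsection{Linear MDPs}

\begin{defn}[Linear MDP \cite{Jin}]\label{def:lin}
There are a known map $\phi$ into the unit ball of $\R^d$, unknown vectors $\theta_h$ and unknown $\R^d$-valued measures $\mu_h$ such that
\[
\E[r_h|x_h=x]=\ip{\phi(x)}{\theta_h},\qquad P_h(\cdot|x)=\ip{\phi(x)}{\mu_h(\cdot)}\qquad\text{for }x\in\cS_h\times\cA .
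\]
Both $\|\theta_h\|$ and $\||\mu_h|(\cS_{h+1})\|$ are at most $2\sqrt d$.
\end{defn}

The usual bound is $\sqrt d$. We double it so that the usual instances have room to be perturbed. Let $\phi_{\pi,h}=\E_\pi[\phi(x_h)]$ and $\Lambda_h(\omega)=\E_\omega[\phi(x_h)\phi(x_h)^\top]$. We keep the explorability assumption of \cite{WJ}.

\begin{asm}\label{asm:rank}
$\lamst:=\min_h\sup_\pi\lambda_{\min}(\Lambda_h(\pi))>0$. The learner need not know $\lamst$.
\end{asm}

The features at each step therefore span $\R^d$. Hence $u_h:=\mu_h(\cS_{h+1})$ is known: it is the unique vector with $\ip{\phi(x)}{u_h}=1$ for all $x\in\cS_h\times\cA$. We also have $Q_h^\pi=\ip{\phi}{\vartheta_h^\pi}$ for $\vartheta_h^\pi=\theta_h+\int V_{h+1}^\pi\,d\mu_h$.

\subsection{Measures of Complexity}

The derivatives of $V_0^\pi-V_0^{\pi'}$ with respect to $\theta_h$ and $\mu_h$ are
\[
y_h^{\pi,\pi'}=\phi_{\pi,h}-\phi_{\pi',h},\qquad F_h^{\pi,\pi'}(s')=\phi_{\pi,h}V_{h+1}^\pi(s')-\phi_{\pi',h}V_{h+1}^{\pi'}(s').
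\]
Fix a finite measure $q_h$ dominating $\mu_h$. Let $m_h=d\mu_h/dq_h$, and let $p_h(x,s')=\ip{\phi(x)}{m_h(s')}\ge0$ be the transition density. For a positive function $w$ on $\cS_h\times\cA$, bounded away from $0$ and $\infty$, define
\[
I_w(\omega)=\E_\omega\Big[\frac{\phi(x_h)\phi(x_h)^\top}{w(x_h)}\Big],\qquad \psi_{w,\omega}(x)=I_w(\omega)^{-1}\frac{\phi(x)}{w(x)} .
\]
The inverse Fisher information for $m_h(s')$ is the decreasing limit
\[
\Sigma_h(s';\omega)=\lim_{\kappa\downarrow0}I_{p_h(\cdot,s')+\kappa}(\omega)^{-1}.
\]
The Cram\'er--Rao variance of a comparison is
\begin{equation}\label{eq:v}
v(\pi,\pi';\omega)=\sum_{h=1}^H\Big(\|y_h^{\pi,\pi'}\|^2_{\Lambda_h(\omega)^{-1}}+\min_{b\in\R^d}\int\|F_h^{\pi,\pi'}(s')-b\|^2_{\Sigma_h(s';\omega)}\,dq_h(s')\Big).
\end{equation}
It does not depend on the choice of $q_h$. The offset $b$ is free because $u_h$ is known. With infima taken over designs whose covariances are invertible, our two complexity measures are
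\begin{align*}
\rF&=\inf_\omega\sup_{\pi\in\Pi}\frac{v(\pi,\pist;\omega)}{\Dbar(\pi)^2},\\
\rLS&=\inf_\omega\sup_{\pi\in\Pi}\sum_{h=1}^H\frac{H^2\|y_h^{\pi,\pist}\|^2_{\Lambda_h(\omega)^{-1}}+\|V_{h+1}^\pi-V_{h+1}^{\pist}\|_\infty^2\,\|\phi_{\pist,h}\|^2_{\Lambda_h(\omega)^{-1}}}{\Dbar(\pi)^2}.
\end{align*}
The next two definitions are needed only for results about $\rF$.

\begin{defn}[Stability]\label{def:stable}
For $R\ge1$, the MDP is \emph{$R$-stable} if there is a design $\omega_1$ such that, for every $h$ and every design of the form $\omega=\frac12(\omega'+\omega_1)$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Lambda_h(\omega)\succeq I/R$;
\item $\|\psi_{w,\omega}\|_\infty\le R$ whenever $p_h(\cdot,s')+\kappa\le w\le4(p_h(\cdot,s')+\kappa)$ for some $s'$ and $\kappa>0$;
\item for every bounded $F$, the map $b\mapsto\int\|F-b\|^2_{\Sigma_h(\cdot;\omega)}dq_h$ has a minimizer of norm at most $R\|F\|_\infty$.
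\end{enumerate}
\end{defn}

\begin{defn}[Library]\label{def:library}
A \emph{working model} is a sequence $f=(f_h)$ of positive functions $f_h(x,s')$. A \emph{library} is a finite set $\cF$ of working models whose sections $f_h(\cdot,s')$ all lie in a finite set $\cW$ of functions bounded away from $0$ and $\infty$. Its size is $k=\log(|\cF||\cW||\cA|)$, with $k=0$ if $\cF$ is empty. A model is \emph{accurate} if, for each $h$, there is $\kappa>0$ with
\[
\kappa\,q_h(\cS_{h+1})\le\eps\qquad\text{and}\qquad p_h+\kappa\le f_h\le4(p_h+\kappa).
\]
\end{defn}

Both definitions refer to the same measures $q_h$, which the learner need not know. Section~\ref{sec:settings} verifies them in two broad settings.

\section{Instance-Optimal Policy Identification in Linear MDPs}

Algorithm~\ref{alg:main} states \alg. It relies on a subroutine \compare$(\Pi',\bar\pi,(t_\pi),\delta)$, given in Section~\ref{sec:compare}, which returns for each $\pi\in\Pi'$ an estimate $\wh D_\pi$ of $V_0^\pi-V_0^{\bar\pi}$ with error at most $t_\pi$.

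\begin{algorithm}[h]
\caption{\textbf{F}isher-\textbf{E}fficient \textbf{De}sign in \textbf{L}inear MDPs (\alg)}\label{alg:main}
\textbf{input:} finite $\Pi$, tolerance $\eps$, levels $\delta\le\delta'\le1/2$, library $\cF$ (possibly empty), $R\ge1$.\\
Let $L=\lceil\log_2(8H/\eps)\rceil$ and $\eps_\ell=H2^{-\ell}$.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{Cover.} Run Lemma~\ref{lem:cover} at level $\delta/4$ to get $\omega_0$ and $\lambda$ with $\Lambda_h(\omega_0)\succeq\lambda I$ for all $h$.
\item \emph{Eliminate.} Let $\Pi_1=\Pi$. For $\ell=1,\dots,L$, while $|\Pi_\ell|\ge2$:\\
\hspace*{1em} pick any $\bar\pi\in\Pi_\ell$ and run \compare$(\Pi_\ell,\bar\pi,\eps_\ell/8,\delta'/(4L))$;\\
\hspace*{1em} set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\wh D_\pi\ge\max_{\pi'\in\Pi_\ell}\wh D_{\pi'}-\eps_\ell/2\}$.\\
Let $\wh\pi$ be any survivor, and let $\ell(\pi)$ be the last phase in which $\pi$ took part.
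\item \emph{Verify.} Set $t_\pi=(\eps\vee\eps_{\ell(\pi)})/16$ and run \compare$(\Pi\setminus\{\wh\pi\},\wh\pi,(t_\pi),\delta/4)$.\\
If $\wh D_\pi+t_\pi\le\eps$ for all $\pi\ne\wh\pi$, \textbf{return} $\wh\pi$.
\item Otherwise, repeat Step 2 with $\delta$ in place of $\delta'$ and \textbf{return} any survivor.
\end{enumerate}
\end{algorithm}

\paragraph{\alg\ Description.}
Elimination finds a candidate and learns each floored gap up to a constant factor. Verification then tests all competitors with one design, each at the precision its gap requires. Unless this test fails, verification is the only expensive step run at confidence $1-\delta$. This is why the leading coefficient of $\log(1/\delta)$ carries no logarithmic factor.

\subsection{Main Results}

\begin{thm}\label{thm:upper}
\alg\ is $(\eps,\delta)$-PAC for every choice of $\cF$ and $R$. With probability at least $1-\delta'$, it returns an $\eps$-optimal member of $\Pi$ after at most
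\begin{equation}\label{eq:upper}
C\rho\Big(\log\frac1\delta+L\log\frac{L|\Pi|}{\delta'}\Big)+\frac{C_1}{\ebar^{4/3}}\log\frac{|\Pi|}{\delta}
\end{equation}
episodes, where $C_1=\mathrm{poly}(d,H,1/\lamst,R,k,\log(2/\eps))$. This holds
\begin{enumerate}[label=(\roman*),nosep]
\item with $\rho=\rLS$ on every linear MDP satisfying Assumption~\ref{asm:rank};
\item with $\rho=\rF$ if the MDP is $R$-stable and $\cF$ contains an accurate model.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. We first compare the result with \eqref{eq:pedel}.

\begin{prop}\label{prop:compare}
For every instance and every finite $\Pi$,
\[
\rF\le3\rLS,\qquad \rLS\le5\rP/H,\qquad \rLS\le5dH^3/\ebar^2,\qquad \rP\ge H^5/\ebar^2 .
\]
\end{prop}

Take $\cF=\emptyset$, $R=1$ and $\delta'=\delta$. Since $C_1\ebar^{-4/3}\le\ebar^{-2}+C_1^3$, the bound \eqref{eq:upper} is at most
\[
CL\,\frac{\rP}{H}\log\frac{L|\Pi|}{\delta}+\mathrm{poly}\Big(d,H,\frac1{\lamst},\log\frac2\eps\Big)\log\frac{|\Pi|}\delta .
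\]
This is Theorem 1 of \cite{WJ} with $H^3$ in place of $H^4$. It has no dependence on the numbers of states and actions. The gain can be arbitrarily large even for fixed $d$ and $H$: the numerator of $\rLS$ tends to zero as the competing policies approach one another, while $\rP$ never falls below $H^5/\ebar^2$.

We next show that part (ii) is optimal. Let $N^\star(\cM)$ be the least $N$ such that \emph{some} $(\eps,\delta)$-PAC algorithm stops within $N$ episodes on $\cM$ with probability at least $1/2$. That algorithm may be tailored to $\cM$. Call $\cM$ \emph{noisy} if its rewards are Bernoulli with means in $[1/4,3/4]$ and the norms in Definition~\ref{def:lin} are at most $\frac32\sqrt d$.

\begin{thm}\label{thm:lower}
Let $\cM$ be noisy and $R$-stable, and let $\Pi$ be any class, finite or not, with a best member. If $\delta\le1/32$ and $\rF\ge CdH^3R^2/\ebar$, then $N^\star(\cM)\ge c\,\rF\log(1/\delta)$.
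\end{thm}

\begin{cor}\label{cor:opt}
Let $\cM$ be noisy and $R$-stable, let $\cF$ contain an accurate model, and let $\delta\le1/32$. With probability at least $1-\delta'$, \alg\ stops within
\[
C\Big(1+\frac{L\log(L|\Pi|/\delta')}{\log(1/\delta)}\Big)N^\star(\cM)+\frac{C_1}{\ebar^{4/3}}\log\frac{|\Pi|}\delta
\]
episodes. For $\delta'=1/2$ and $\delta\le(2L|\Pi|)^{-L}$, the first term is a universal constant times $N^\star(\cM)$.
\end{cor}

The results extend to learning a globally near-optimal policy. Write $\rF^{\mathrm{all}}$ for $\rF$ when $\Pi$ is the class of all policies and $\Dbar(\pi)=\Delta(\pi)\vee\eps$.

\begin{cor}\label{cor:global}
There is a class $\Pi_\eps$, built from $\phi$ alone, with $\log|\Pi_\eps|\le CdH\log(2dH/\eps)$, on which \alg\ with tolerance $\eps/2$ returns a globally $\eps$-optimal policy with probability at least $1-\delta$. Under the conditions of Theorem~\ref{thm:upper}(ii) at that tolerance, it satisfies \eqref{eq:upper} with $\rho=\rF^{\mathrm{all}}$ and $\ebar$ replaced by $\eps$.
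\end{cor}

Theorem~\ref{thm:lower}, applied to the class of all policies, gives the corresponding lower bound.

\subsection{Finite MDPs and Bounded Likelihood Ratios}\label{sec:settings}

\begin{prop}\label{prop:settings}
The conditions of Theorem~\ref{thm:upper}(ii) hold in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each $\cS_h$ has at most $S$ states, and for $h\le H$ each state in $\cS_h$ is reached by some policy with probability at least $p_{\min}$. Then one can take $R=\chi/p_{\min}$, where $\chi<\infty$ depends only on $\phi$ and the known sets $\cS_h,\cA$. One library with $k=\mathrm{poly}(S,|\cA|,H,\log(2/\eps))$ serves all such MDPs.
\item The state spaces are arbitrary, $P_h(\cdot|x)\le KP_h(\cdot|x')$ for all $h,x,x'$, and $(P_h)_h$ belongs to a known finite class $\mathcal P$. Then one can take $R=16HK^2/\lamst$ and $k\le\log(|\mathcal P||\cA|H)+d\log(9K^2)$.
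\end{enumerate}
\end{prop}

Case (a) allows transition probabilities that are zero or arbitrarily small, and uses no prior knowledge of them. The constant $\chi$ can be large. All of $S$, $\chi$, $K$ and $\log|\mathcal P|$ enter only the lower-order term.

\subsection{Side Information Is Necessary in Large State Spaces}

One might hope to attain $\rF$ with no library and no dependence on the state space. This is impossible.

\begin{prop}\label{prop:example}
Let $H\ge2$, $n\ge1$, $\eps\le1/8$ and $\delta\le1/32$. There is a family of noisy, $\mathrm{poly}(H)$-stable linear MDPs with common features, $d=3$, $\lamst=1/3$, at most $4n$ states per step and $|\Pi|=2$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item every member has $\rF\le12/\eps^2$ and $\rP\ge H^5/\eps^2$;
\item if an $(\eps,\delta)$-PAC algorithm stops within $N$ episodes with probability at least $1/2$ on every member, then $N\ge c\min\{\sqrt n,H^2/\eps^2\}$.
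\end{enumerate}
\end{prop}

Take $n\ge H^4/\eps^4$ and $\eps=H^{-j}$ for a large constant $j$, and let $H$ grow. It follows that no single algorithm achieves $\widetilde O(\rF)+\mathrm{poly}(d,H,1/\lamst,R,\log S)\,\eps^{-\gamma}$ for any $\gamma<2$.

The case $n=1$ shows why a new estimator is needed. There the next-state value has the same conditional variance, at least $H^2/64$, under every initial action, and $\|y_1\|^2_{\Lambda_1(\omega)^{-1}}\ge4$ for every design. By the Gauss--Markov theorem, any weighted regression of that value on $\phi$ has variance at least $H^2/16$ per episode for the comparison. The Cram\'er--Rao variance is at most $12$, and \alg\ attains it up to a constant.

\section{Efficient Comparison of Policies}\label{sec:compare}

\paragraph{A Separate Regression for Each Next State.}
After linearizing around pilot estimates, we must estimate $\mu_h[F]$ for a known function $F$. For any weight $w$ we have $\E_\omega[\psi_{w,\omega}\phi^\top]=I$. So for \emph{any} working model $f$,
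\[
\E_\omega\big\langle F(s_{h+1}),\psi_{f_h(\cdot,s_{h+1}),\omega}(x_h)\big\rangle=\int F(s')^\top\E_\omega[\psi_{f_h(\cdot,s'),\omega}\phi^\top]\,d\mu_h(s')=\mu_h[F].
\]
The weights may thus depend on the observed next state without causing bias. The choice $f\equiv1$ is least squares, and an accurate $f$ gives the variance \eqref{eq:v} up to a constant. Since every model is valid, we can select one, together with the design, by estimated variance. The matrices $I_w(\omega)$ must themselves be estimated, and a one-step correction makes the resulting bias quadratic in the pilot error.

\paragraph{Normalization and Candidate Designs.}
From now on $B$ denotes a polynomial in $d,H,1/\lambda,R,k,\log(2/\eps)$ with universal coefficients and degree, which may change from line to line. Add the model $f\equiv1$ to $\cF$, add the constant function $1$ at each step to $\cW$, and let $\bar R=R+2/\lambda$.

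Weights may vary over many orders of magnitude, so we normalize them. For $w\in\cW$, let the coordinates of $\widetilde\phi_w=T_w\phi/w$ form an Auerbach basis of $\mathrm{span}\{\phi_i/w\}$ under the supremum norm. This means that $T_w$ is invertible, each coordinate of $\widetilde\phi_w$ is bounded by $1$, and $\sup_x|\ip{z}{\widetilde\phi_w(x)}|\ge\max_i|z_i|$ for all $z$. With $N_w(\omega)=\E_\omega[\widetilde\phi_w\phi^\top]=T_wI_w(\omega)$, we get
\begin{equation}\label{eq:auer}
\psi_{w,\omega}=N_w(\omega)^{-1}\widetilde\phi_w,\qquad \|N_w(\omega)^{-1}\|\le d\,\|\psi_{w,\omega}\|_\infty .
\end{equation}
Lemma~\ref{lem:designs} provides a finite set $\Omega$ of designs, with $\log|\Omega|\le B$, such that every design $\omega^\circ$ has a counterpart $\omega\in\Omega$ satisfying
\begin{equation}\label{eq:approx}
\|N_w(\omega)-N_w(\omega^\circ)\|\le1/(2d\bar R)\qquad\text{for all }w\in\cW .
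\end{equation}

\begin{algorithm}[h]
\caption{\compare$(\Pi',\bar\pi,(t_\pi),\delta)$}
Let $t=\min\{1,\min_\pi t_\pi\}$ and $\alpha=t^{2/3}/B_0$. Here $B_0$ and $B_1$ are sufficiently large polynomials of the type $B$. Each of Steps 1--4 uses fresh episodes and failure level $\delta/4$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Use Lemma~\ref{lem:eval} to estimate all $\vartheta_h^\pi$ and $\phi_{\pi,h}$ ($\pi\in\Pi$) and all $N_w(\omega)$ ($w\in\cW$, $\omega\in\Omega$) to within $\alpha$ in norm. Let $\wh V_h^\pi(s)=\E_{a\sim\pi_h(s)}\ip{\phi(s,a)}{\wh\vartheta_h^\pi}$ and $\wh V^\pi_{H+1}=0$. For each $\pi$, let $\wh y_h,\wh F_h$ be the plug-in versions of $y_h^{\pi,\bar\pi},F_h^{\pi,\bar\pi}$.

Call $(\omega,f)\in\Omega\times\cF$ \emph{admissible} if $\|\wh N_w(\omega)^{-1}\|\le4d\bar R$ for $w=1$ at every step and for every section $w$ of $f$. For such a pair, let $\wh\psi_w=\wh N_w(\omega)^{-1}\widetilde\phi_w$. If there is no such pair, return zeros.
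\item Compute the least-squares estimates $\wh\theta_h,\wh\mu_h$ of Lemma~\ref{lem:ls} at accuracy $\alpha$, allowing three families for each tuple $(\omega,f,\pi,h,b)$ of Step 3.
\item For each admissible $(\omega,f)$, each $\pi$ and $h$, and each $b$ in an $\alpha$-net of the ball of radius $4HR$, let
\[
Y_h(x,s')=\ip{\wh F_h(s')-b}{\wh\psi_{f_h(\cdot,s')}(x)} .
\]
Use Lemma~\ref{lem:eval} to estimate $\E_\omega\big[\ip{\wh y_h}{\wh\psi_1(x_h)}^2+\wh\mu_h[Y_h(x_h,\cdot)^2\phi(x_h)]\big]$ to within $\alpha$. Keep the offset $b=b_h$ with the smallest estimate. Let $\wh v_\pi$ be the positive part of the sum of these smallest estimates over $h$.
\item Choose the admissible pair minimizing $\wh\rho=\max_{\pi\in\Pi'}\wh v_\pi/t_\pi^2$. Play its design for $\lceil(C\wh\rho+B_1t^{-4/3})\log(8|\Pi|/\delta)\rceil$ episodes. Let $\bar Z_\pi$ be the average over these episodes of
\[
Z_\pi=\sum_h\Big(\ip{\wh y_h}{\wh\psi_1(x_h)}\big(r_h-\ip{\phi(x_h)}{\wh\theta_h}\big)+Y_h(x_h,s_{h+1})-\wh\mu_h[Y_h(x_h,\cdot)\phi(x_h)]\Big).
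\]
\item With $c_\pi=\wh V_1^\pi(s_1)-\sum_h\ip{\wh\phi_{\pi,h}}{\wh\vartheta_h^\pi}$, \textbf{return}
\[
\wh D_\pi=c_\pi-c_{\bar\pi}+\sum_h\big(\ip{\wh y_h}{\wh\theta_h}+\wh\mu_h[\wh F_h-b_h]+\ip{b_h}{u_h}\big)+\bar Z_\pi .
\]
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:compare}
Suppose that $\Lambda_h(\omega_0)\succeq\lambda I$ for all $h$ and that $t_\pi\ge\eps/128$ for all $\pi\in\Pi'$. Let $\rho$ be as in either part of Theorem~\ref{thm:upper}. With probability at least $1-\delta$, \compare\ satisfies $|\wh D_\pi-(V_0^\pi-V_0^{\bar\pi})|\le t_\pi$ for all $\pi\in\Pi'$, and the number of episodes it uses is at most
\[
\Big(C\rho\max_{\pi\in\Pi'}\frac{\Dbar(\pi)^2+\Dbar(\bar\pi)^2}{t_\pi^2}+\frac{B}{t^{4/3}}\Big)\log\frac{2|\Pi|}\delta .
\]
\end{thm}

\section{Conclusion}

On stable linear MDPs with noisy rewards, the leading cost of identifying a near-optimal policy at high confidence is a Fisher information design value, whatever the policy class. The algorithm that attains it also improves on \pedel\ without stability or side information.

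Several limitations remain. Like \pedel, \alg\ is not computationally efficient. We have not shown that the $L\log|\Pi|$ term or the exponent $4/3$ is necessary. With $\Pi_\eps$, our worst-case leading term is $\widetilde O(d^2H^4/\eps^2)$. This improves the $d^2H^6/\eps^2$ of \cite{WJ}, but is a factor $H$ above the rate implied by minimax regret bounds \cite{He}. Finally, $\rF$ charges unit variance for the rewards, so we do not claim optimality when they are nearly deterministic.

\appendix

\section{Technical Results}

We use three elementary facts. First, $\|\int g\,d\mu_h\|\le2\sqrt d\|g\|_\infty$ for scalar $g$. Second, $\int\|m_h\|\,dq_h\le\sum_i|\mu_{h,i}|(\cS_{h+1})\le2d$. Third, a policy that is greedy for functions uniformly within $\alpha$ of the optimal $Q$-functions is $2H\alpha$-optimal.

\subsection{Properties of the Information Matrices}

\begin{lem}\label{lem:gm}
If $\psi$ is bounded and $\E_\omega[\psi\phi^\top]=I$, then $I_w(\omega)^{-1}\preceq\E_\omega[w\psi\psi^\top]$. If the MDP is $R$-stable and $\omega$ is as in Definition~\ref{def:stable}, then for all $x,s'$ and $\kappa>0$,
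\[
I_{p_h(\cdot,s')+\kappa}(\omega)^{-1}\preceq\Sigma_h(s';\omega)+\kappa R^2I,\quad \|\Sigma_h(s';\omega)\phi(x)\|\le Rp_h(x,s'),\quad \|\Sigma_h(s';\omega)\|\le R\|m_h(s')\| .
\]
\end{lem}
\begin{proof}
The first claim follows by expanding $\E_\omega[w(\psi-\psi_{w,\omega})(\psi-\psi_{w,\omega})^\top]\succeq0$. Write $p=p_h(\cdot,s')$. Apply the first claim with $w=p+\kappa$ and $\psi=\psi_{p+\kappa',\omega}$, where $\kappa'<\kappa$. This gives $I_{p+\kappa}^{-1}\preceq I_{p+\kappa'}^{-1}+\kappa R^2I$, and we let $\kappa'\downarrow0$. The last two bounds are the limits of $\|I_{p+\kappa}^{-1}\phi(x)\|\le R(p(x)+\kappa)$ and of $I_{p+\kappa}^{-1}\preceq(\|m_h(s')\|+\kappa)\Lambda_h^{-1}$.
\end{proof}

\subsection{Pilot Estimates}

Given $n$ independent episodes from $\omega_0$, let $(\phi_\tau,r_\tau,s'_\tau)$ be the observations at step $h$, and define
\[
A=\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \wh\theta_h=A^{-1}\sum_\tau\phi_\tau r_\tau,\qquad \wh\mu_h[G]=\sum_\tau\ip{G(s'_\tau)}{A^{-1}\phi_\tau}.
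\]
A \emph{family} is a jointly measurable collection $(G_x)$ of functions with $\|G_x\|_\infty\le1$, together with a distribution over the index $x$. A single function is a special case.

\begin{lem}\label{lem:ls}
Suppose $\Lambda_h(\omega_0)\succeq\lambda I$ and $\alpha\le1$. Fix $M$ families before sampling; they need not be known to the learner. If $n\ge Cd\lambda^{-2}\alpha^{-2}\log(2dM/\delta)$, then with probability at least $1-\delta$:
\begin{itemize}[nosep]
\item $\|\wh\theta_h-\theta_h\|\le\alpha$;
\item $|\wh\mu_h[G]|\le2\|G\|_\infty/\lambda$ for all $G$;
\item $\E_x\big((\wh\mu_h-\mu_h)[G_x]\big)^2\le\alpha^2$ for each family.
\end{itemize}
\end{lem}
\begin{proof}
By the matrix Chernoff bound \cite{Tropp}, $A\succeq(n\lambda/2)I$ except with probability $de^{-n\lambda/8}$. Condition on step-$h$ state-action pairs for which this holds. Then $\|A^{-1}\phi_\tau\|\le2/(n\lambda)$, which gives the second claim.

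The summands of $\wh\mu_h[G_x]$ are independent, and their means add up to $\int G_x^\top A^{-1}A\,d\mu_h=\mu_h[G_x]$. By Hoeffding's lemma, $X_x=(\wh\mu_h-\mu_h)[G_x]$ is sub-Gaussian with variance proxy $\sigma^2=4/(n\lambda^2)$, so $\E\exp(X_x^2/4\sigma^2)\le2$. Jensen's inequality and Fubini's theorem give $\E\exp(\E_xX_x^2/4\sigma^2)\le2$. Markov's inequality and a union bound give the third claim. Each coordinate of $\wh\theta_h-\theta_h$ is sub-Gaussian with the same proxy, which gives the first.
\end{proof}

A \emph{task} is a policy together with either the true reward or a known reward $(g_h)$ with $|g_h|\le1$. Let $V_h$ be its value function. Its $Q$-function is $\ip\phi{\vartheta_h}$ with $\vartheta_h=\theta_h+\int V_{h+1}d\mu_h$ in the first case, and $g_h+\ip\phi{\vartheta_h}$ with $\vartheta_h=\int V_{h+1}d\mu_h$ in the second.

\begin{lem}\label{lem:eval}
Suppose $\Lambda_h(\omega_0)\succeq\lambda I$ for all $h$. For any $M$ tasks and $\alpha\le1$, $\mathrm{poly}(d,H,1/\lambda)\alpha^{-2}\log(2M/\delta)$ episodes suffice to estimate all their vectors $\vartheta_h$, and hence their values, to within $\alpha$ with probability at least $1-\delta$. If all rewards are known and vanish after step $j$, the hypothesis is needed only for $h<j$.
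\end{lem}
\begin{proof}
Work backward in $h$, with a fresh batch for each step. Let $\wh\vartheta_h=\int\wh V_{h+1}d\wh\mu_h$, adding $\wh\theta_h$ for the true reward. Obtain $\wh V_h$ by averaging the estimated $Q$-function over the policy and clipping to $[-H,H]$.

The function $\wh V_{h+1}$ is independent of batch $h$. Lemma~\ref{lem:ls}, applied coordinatewise, therefore bounds every regression error by $\beta=\alpha/(3\sqrt dH)$ within the stated budget. Then $\|\wh V_h-V_h\|_\infty\le\|\wh V_{h+1}-V_{h+1}\|_\infty+\beta$, so these errors are at most $H\beta$. Hence $\|\wh\vartheta_h-\vartheta_h\|\le\beta+2\sqrt dH\beta\le\alpha$. In the last case of the lemma, $\vartheta_h=0$ for $h\ge j$, and no regression is needed there.
\end{proof}

In particular, we can estimate $\E_\omega g(x_h)$ for a known bounded $g$ by treating each policy in the support of $\omega$ as a task.

\subsection{Constructing the Designs}

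\begin{lem}\label{lem:designs}
Let $\cG$ be a finite set of known rewards, each bounded by $1$ and supported on one step, and let $\beta\le1$. From $\phi,\cG,\beta$ one can construct a finite set $\Omega$ of designs with the following property. In every linear MDP with features $\phi$, every design $\omega^\circ$ has some $\omega\in\Omega$ with $|\E_\omega g-\E_{\omega^\circ}g|\le\beta$ for all $g\in\cG$. Both $\log|\Omega|$ and the support sizes are polynomial in $d$, $H$, $1/\beta$, $\log|\cG|$ and $\min\{|\cG|,\log|\cA|\}$.
\end{lem}
\begin{proof}
We may assume $\cG=-\cG$. We use Maurey's sampling argument twice. Fix $g\in\mathrm{conv}(\cG)$, and let $g'$ be the average of $T$ independent draws from its mixing weights. For each $h$ and $s$,
\[
\E\max_a|g_h(s,a)-g'_h(s,a)|\le\sqrt{2\min\{|\cG|,\log(2|\cA|)\}/T}.
\]
One bound follows from the $\ell_1$ error of the empirical weights, and the other from Hoeffding's lemma. Under every policy, the law of $s_h$ is at most a single measure of mass at most $2d$: the point mass at $s_1$ for $h=1$, and $\sum_i|\mu_{h-1,i}|$ otherwise. So for polynomially large $T$, some such average $g'$ has $\sup_\pi|\E_\pi g-\E_\pi g'|\le\beta/16$.

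The optimal $Q$-functions for $g'$ have the form $g'_h+\ip\phi{\vartheta_h}$ with $\|\vartheta_h\|\le2\sqrt d$. Let $\Pi_{\exp}$ consist of the greedy policies for such functions, as $g'$ ranges over all $T$-term averages and each $\vartheta_h$ ranges over a $\beta/(16H)$-net. This class has polynomial log-cardinality. It contains a $\beta/8$-optimal policy for each $g'$, and hence a $\beta/4$-optimal policy for each $g\in\mathrm{conv}(\cG)$.

By the minimax theorem, some mixture $\omega'$ over $\Pi_{\exp}$ has $\E_{\omega'}g\ge\E_{\omega^\circ}g-\beta/4$ for all $g\in\cG$. Symmetry of $\cG$ makes this bound two-sided. By Hoeffding's inequality, some uniform mixture of $T'=\lceil C\beta^{-2}\log(2|\cG|)\rceil$ draws from $\omega'$ is within $\beta/2$ of $\omega'$ on all of $\cG$. Let $\Omega$ be the set of all uniform mixtures of $T'$ members of $\Pi_{\exp}$.
\end{proof}

To obtain \eqref{eq:approx}, let $\cG$ consist of the entries of $\widetilde\phi_w\phi^\top$ for $w\in\cW$, and take $\beta=1/(2d^2\bar R)$. If the input library is empty, then $|\cG|\le d^2H$, so $|\cA|$ does not appear.

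\begin{lem}\label{lem:cover}
With probability at least $1-\delta$, using $\mathrm{poly}(d,H,1/\lamst)\log(2/\delta)$ episodes, one can find a design $\omega_0$ and a number $\lambda\ge\lamst/(8H)$ such that $\Lambda_h(\omega_0)\succeq\lambda I$ for all $h$.
\end{lem}
\begin{proof}
For $\beta=2^{-j}$, $j=1,2,\dots$, try to build designs $\omega^1,\dots,\omega^H$ with $\Lambda_h(\omega^h)\succeq\beta I$, as follows.

Given $\omega^1,\dots,\omega^{h-1}$, their uniform mixture has covariance at least $(\beta/H)I$ at each step before $h$. By Lemma~\ref{lem:designs}, take a finite set of designs that approximates every $\Lambda_h(\omega)$ to within $\beta$ in norm. By the last part of Lemma~\ref{lem:eval}, estimate their step-$h$ covariances to within $\beta$ at level $\delta/(2Hj^2)$. For $h=1$ this needs no data. If some estimate has smallest eigenvalue at least $2\beta$, let $\omega^h$ be that design. Otherwise move to the next $j$.

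With probability at least $1-\delta$ all estimates are accurate. Then every accepted design has the required property, and the attempt succeeds whenever $4\beta\le\lamst$. So we stop with $\beta\ge\lamst/8$. Return the uniform mixture of the $\omega^h$, and $\lambda=\beta/H$.
\end{proof}

\section{Policy Comparison and Elimination}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:compare}}

In error bounds of the form $B\alpha$ or $B\alpha^2$ below, $B$ does not depend on $B_0$. We choose $B_0$ afterwards, so that $B\alpha\le t^{2/3}/2$ for each of them.

\paragraph{The pilot events.}
Condition on the success of Step 1. For an admissible pair, and for $w$ equal to $1$ or to a section of $f$, let
\[
E_w=\E_\omega[\wh\psi_w\phi^\top]-I=\wh N_w^{-1}(N_w-\wh N_w).
\]
Then $\|E_w\|\le B\alpha$, $\|\wh\psi_w\|_\infty\le B$ and $|Y_h|\le B$. For each tuple $(\omega,f,\pi,h,b)$, apply Lemma~\ref{lem:ls} to rescaled versions of
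\[
s'\mapsto E_{f_h(\cdot,s')}^\top(\wh F_h(s')-b),\qquad Y_h(x,\cdot)\phi(x),\qquad Y_h(x,\cdot)^2\phi(x),
\]
where $x$ has the law of $x_h$ under $\omega$. All of these are fixed before Step 2, and the first is bounded by $B\alpha$. When Step 2 succeeds, we therefore have
\begin{align}
\big|(\mu_h-\wh\mu_h)\big[E_{f_h}^\top(\wh F_h-b)\big]\big|&\le B\alpha^2,\label{eq:p1}\\
\E_\omega\big((\mu_h-\wh\mu_h)[Y_h(x_h,\cdot)^j\phi(x_h)]\big)^2&\le B\alpha^2\qquad(j=1,2).\label{eq:p2}
\end{align}
Note that $\mu_h[Y_h(x,\cdot)^j\phi(x)]=\E[Y_h(x_h,s_{h+1})^j\mid x_h=x]$. By \eqref{eq:p2} with $j=2$, when Step 3 succeeds each of its estimates is within $B\alpha$ of
\begin{equation}\label{eq:moment}
\E_\omega\big[\ip{\wh y_h}{\wh\psi_1(x_h)}^2+Y_h(x_h,s_{h+1})^2\big].
\end{equation}
The logarithm of the number of tasks and families is at most $B+\log|\Pi|$. Steps 1--3 thus use at most $Bt^{-4/3}\log(2|\Pi|/\delta)$ episodes. We condition on their success from now on.

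\paragraph{Bias.}
Let $\zeta_h^\pi=\theta_h+\int\wh V_{h+1}^\pi d\mu_h-\wh\vartheta_h^\pi$. Since $\|\wh V_{h+1}^\pi-V_{h+1}^\pi\|_\infty\le\alpha$, we have $\|\zeta_h^\pi\|\le3\sqrt d\alpha$. Telescoping along a trajectory of $\pi$ gives
\[
V_0^\pi=\wh V_1^\pi(s_1)+\sum_h\ip{\phi_{\pi,h}}{\zeta_h^\pi}.
\]
Replacing $\phi_{\pi,h}$ by $\wh\phi_{\pi,h}$ changes the right side by at most $B\alpha^2$. Hence $V_0^\pi-V_0^{\bar\pi}$ is within $B\alpha^2$ of
\[
D_\pi:=c_\pi-c_{\bar\pi}+\sum_h\big(\ip{\wh y_h}{\theta_h}+\mu_h[\wh F_h-b_h]+\ip{b_h}{u_h}\big).
\]
For fixed $s'$ we have $\E_\omega[Y_h(x_h,s')\phi(x_h)]=(I+E_{f_h(\cdot,s')})^\top(\wh F_h(s')-b_h)$. Taking the expectation over Step 4 and using Fubini's theorem,
\[
\E\wh D_\pi-D_\pi=\sum_h\Big(\ip{\wh y_h}{E_1(\theta_h-\wh\theta_h)}+(\mu_h-\wh\mu_h)\big[E_{f_h}^\top(\wh F_h-b_h)\big]\Big).
\]
By \eqref{eq:p1}, the total bias is at most $B\alpha^2\le t/2$.

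\paragraph{Variance.}
Let $Z_\pi^\circ$ be $Z_\pi$ with $(\theta_h,\mu_h)$ in place of $(\wh\theta_h,\wh\mu_h)$. Its summands are martingale differences in $h$, and each has second moment at most twice \eqref{eq:moment}. Also $\E(Z_\pi-Z_\pi^\circ)^2\le B\alpha^2$, by \eqref{eq:p2} with $j=1$ and by $\|\wh\theta_h-\theta_h\|\le\alpha$. Therefore
\[
\E Z_\pi^2\le4\wh v_\pi+B\alpha\le4\wh v_\pi+t^{2/3},\qquad |Z_\pi|\le B.
\]
With the sample size of Step 4, Bernstein's inequality and a union bound give $|\bar Z_\pi-\E Z_\pi|\le t_\pi/2$ for all $\pi\in\Pi'$, with probability at least $1-\delta/4$. This proves the accuracy claim, provided an admissible pair exists. We now exhibit one with small variance.

\paragraph{A good pair.}
Let $\omega'$ attain the infimum defining $\rho$ up to a factor $2$. (If $\rho=0$, let it attain a value at most $1$. The extra cost is absorbed by $Bt^{-4/3}$, because $\rho=0$ forces the numerators to vanish for the design $\omega^\circ$ below; see the remark at the end of the proof.)

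In case (i), let $\omega^\circ=\frac12(\omega'+\omega_0)$, $f\equiv1$ and $b_h^\pi=0$. In case (ii), let $\omega^\circ=\frac12(\omega'+\omega_1)$, let $f$ be accurate, and let $b_h^\pi$ be a minimizer in \eqref{eq:v} for $(\pi,\pist;\omega^\circ)$ with $\|b_h^\pi\|\le2HR$.

In both cases $\|\psi_{w,\omega^\circ}\|_\infty\le\bar R$ for $w=1$ and for every section $w$ of $f$. Choose $\omega\in\Omega$ as in \eqref{eq:approx}. By \eqref{eq:auer}, the matrix
\[
I_w(\omega^\circ)^{-1}I_w(\omega)=N_w(\omega^\circ)^{-1}N_w(\omega)
\]
is within $1/2$ of the identity in norm. Its eigenvalues are real, so
\begin{equation}\label{eq:half}
I_w(\omega)\succeq\tfrac12I_w(\omega^\circ),\qquad \|N_w(\omega)^{-1}\|\le2d\bar R .
\end{equation}
Thus $(\omega,f)$ is admissible, and $\|\wh\psi_w-\psi_{w,\omega}\|_\infty\le B\alpha$. Define
\[
W(\pi,\pi')=\sum_h\Big(\|y_h^{\pi,\pi'}\|^2_{\Lambda_h(\omega)^{-1}}+\E_\omega\big\langle F_h^{\pi,\pi'}(s_{h+1})-b_h^\pi+b_h^{\pi'},\psi_{f_h(\cdot,s_{h+1}),\omega}(x_h)\big\rangle^2\Big),
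\]
taking $b_h^{\pist}=0$. We claim that for all $\pi\in\Pi$,
\begin{equation}\label{eq:W}
W(\pi,\pist)\le C\rho\,\Dbar(\pi)^2+B\eps .
\end{equation}

In case (i), write $F_h^{\pi,\pist}=y_h^{\pi,\pist}V_{h+1}^\pi+\phi_{\pist,h}(V_{h+1}^\pi-V_{h+1}^{\pist})$. For any design with invertible covariance $\Lambda_h$,
\begin{equation}\label{eq:ls}
\E\ip{F_h^{\pi,\pist}(s_{h+1})}{\Lambda_h^{-1}\phi(x_h)}^2\le2H^2\|y_h^{\pi,\pist}\|^2_{\Lambda_h^{-1}}+2\|V_{h+1}^\pi-V_{h+1}^{\pist}\|_\infty^2\|\phi_{\pist,h}\|^2_{\Lambda_h^{-1}} .
\end{equation}
Since $\Lambda_h(\omega)\succeq\frac14\Lambda_h(\omega')$, this gives \eqref{eq:W}.

In case (ii), let $G=F_h^{\pi,\pist}-b_h^\pi$, so that $\|G\|_\infty\le4HR$. We use in turn $p_h\le f_h$, then \eqref{eq:half} together with $f_h\le4(p_h+\kappa)$, and then Lemma~\ref{lem:gm}:
\begin{align*}
\E_\omega\ip{G(s_{h+1})}{\psi_{f_h(\cdot,s_{h+1}),\omega}(x_h)}^2
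&\le\int\|G(s')\|^2_{I_{f_h(\cdot,s')}(\omega)^{-1}}\,dq_h(s')\\
&\le8\int\|G(s')\|^2_{I_{p_h(\cdot,s')+\kappa}(\omega^\circ)^{-1}}\,dq_h(s')\\
&\le8\int\|G(s')\|^2_{\Sigma_h(s';\omega^\circ)}\,dq_h(s')+B\eps .
\end{align*}
So $W(\pi,\pist)\le8v(\pi,\pist;\omega^\circ)+B\eps\le16v(\pi,\pist;\omega')+B\eps$, which again gives \eqref{eq:W}.

\paragraph{Sample size.}
The triangle inequality in $L^2$ gives $W(\pi,\bar\pi)\le2W(\pi,\pist)+2W(\bar\pi,\pist)$. The net of Step 3 contains a point within $\alpha$ of $b_h^\pi-b_h^{\bar\pi}$. So for the pair above, $\wh v_\pi\le W(\pi,\bar\pi)+B\alpha$. Step 4 minimizes over admissible pairs, and therefore
\[
\wh\rho\le C\rho\max_{\pi\in\Pi'}\frac{\Dbar(\pi)^2+\Dbar(\bar\pi)^2}{t_\pi^2}+\frac{B\eps+t^{2/3}}{t^2}.
\]
Since $\eps\le128t$ and $t\le1$, the last term is at most $Bt^{-4/3}$. This proves the theorem.

\emph{Remark on $\rho=0$.} In this case choose $\omega'$ with objective at most $\eps/H^2$. The numerators at $\omega^\circ$ are then at most $2\eps$, that is, zero up to the term $B\eps$ already allowed in \eqref{eq:W}. The rest of the proof is unchanged. \qed

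\subsection{Correctness and Sample Complexity of \alg}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\eps/16<\eps_L\le\eps/8$, so every tolerance passed to \compare\ is at least $\eps/128$. Assume that Step 1 succeeds.

\emph{Elimination.} Suppose that all calls in a run of Step 2 succeed. We show by induction that $\pist\in\Pi_\ell$ and that $\Delta\le2\eps_\ell$ on $\Pi_\ell$. For $\ell=1$ this holds because $2\eps_1=H$. In phase $\ell$, differences of estimates have error at most $\eps_\ell/4$. So $\pist$ is kept, every kept policy has $\Delta\le3\eps_\ell/4\le2\eps_{\ell+1}$, and every discarded policy has $\Delta>\eps_\ell/4$. In particular, the survivor satisfies $\Delta(\wh\pi)\le\eps/8$.

If phase $\ell$ is executed, then $|\Pi_\ell|\ge2$, so $\Delta_{\min}\le2\eps_\ell$ and $\Dbar\le16\eps_\ell$ on $\Pi_\ell$. Recall also that $\ebar\le H$. By Theorem~\ref{thm:compare}, each phase of the first run costs at most $(C\rho+B\ebar^{-4/3})\log(8L|\Pi|/\delta')$ episodes.

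\emph{Correctness.} With probability at least $1-3\delta/4$, Steps 1, 3 and 4 succeed whenever they are run. If the test of Step 3 then passes, $V_0^\pi-V_0^{\wh\pi}\le\eps$ for all $\pi$, whatever happened in Step 2. Otherwise Step 4 returns an $\eps$-optimal policy.

\emph{Verification.} With probability at least $1-\delta/2-\delta'/4\ge1-\delta'$, Steps 1--3 all succeed. Then for $\pi\ne\wh\pi$,
\[
\wh D_\pi+t_\pi\le-\Delta(\pi)+\eps/8+(\eps\vee\eps_{\ell(\pi)})/8 .
\]
This is at most $\eps$ if $\eps_{\ell(\pi)}\le\eps$. If $\eps_{\ell(\pi)}>\eps$, then $\pi$ was discarded in phase $\ell(\pi)$, so $\Delta(\pi)>\eps_{\ell(\pi)}/4$ and it is again at most $\eps$. The test therefore passes.

Moreover, $\Dbar(\wh\pi)=\ebar\le\Dbar(\pi)\le32t_\pi$. So Step 3 costs at most $(C\rho+B\ebar^{-4/3})\log(8|\Pi|/\delta)$ episodes. Adding the costs of Steps 1--3, and using $\lambda\ge\lamst/(8H)$, gives \eqref{eq:upper}.
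\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $\rF$ exceeds the threshold of Theorem~\ref{thm:lower}, substitute $\rF\le CN^\star(\cM)/\log(1/\delta)$ in \eqref{eq:upper}. Otherwise the first term of \eqref{eq:upper} is absorbed by the second, after enlarging $C_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Let $\Pi_\eps$ consist of the greedy policies for $\ip\phi{\vartheta_h}$, with each $\vartheta_h$ in an $\eps/(4H)$-net of the ball of radius $2H\sqrt d$. This class has the stated size, and its best member $\pi^\circ$ is globally $\eps/2$-optimal.

Let $\pist$ and $\Delta$ refer to the class of all policies. The floored gap of $\pi$ within $\Pi_\eps$, at tolerance $\eps/2$, is at least $(\Delta(\pi)\vee\eps)/2$. Also $v(\pi,\pi^\circ;\omega)\le2v(\pi,\pist;\omega)+2v(\pi^\circ,\pist;\omega)$. So the Fisher complexity of $\Pi_\eps$ is at most $16\rF^{\mathrm{all}}$, and Theorem~\ref{thm:upper} applies.
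\end{proof}

\subsection{Interpreting the Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Apply Lemma~\ref{lem:gm} with $\psi=\Lambda_h^{-1}\phi$ and let $\kappa\downarrow0$. This gives $\Sigma_h(s';\omega)\preceq\E_\omega[p_h(x_h,s')\psi\psi^\top]$. Taking $b=0$ in \eqref{eq:v} and using \eqref{eq:ls} proves $\rF\le3\rLS$.

Let $\rho_h$ be the $h$-th infimum in \eqref{eq:pedel}, and mix the $H$ corresponding near-optimal designs uniformly. Up to arbitrarily small slack, $\|\phi_{\pi,h}\|^2_{\Lambda_h^{-1}}\le H\rho_h\Dbar(\pi)^2$ for all $\pi$ and $h$. Since $\Dbar(\pist)\le\Dbar(\pi)$, we get $\rLS\le5H^3\sum_h\rho_h=5\rP/H$.

For the third bound we use the Kiefer--Wolfowitz argument. Maximize $\sum_h\log\det\Lambda_h$ over mixtures of $\Pi$ and one design with invertible covariances. First-order optimality gives $\sum_h\mathrm{tr}(\Lambda_h^{-1}\Lambda_h(\pi))\le dH$ for every $\pi\in\Pi$. By Jensen's inequality, $\sum_h\|\phi_{\pi,h}\|^2_{\Lambda_h^{-1}}\le dH$. Hence $\rLS\le5dH^3/\ebar^2$.

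Finally, $1=\ip{\phi_{\pist,h}}{u_h}\le\|\phi_{\pist,h}\|_{\Lambda_h^{-1}}\|u_h\|_{\Lambda_h}$, and $\|u_h\|_{\Lambda_h}=1$. So $\rho_h\ge\ebar^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:settings}]
(a) We use the following theorem of Stewart \cite{Stewart} and Todd \cite{Todd}, which goes back to Dikin. For every matrix $A$ there is $\chi_A<\infty$ such that, for all positive weights $D_i$ and all $z$ in the range of $A$, the minimizer of $\sum_iD_i\xi_i^2$ subject to $A\xi=z$ has $\|\xi\|\le\chi_A\|z\|$.

Let $q_h$ be counting measure. Let $\omega_1$ mix uniformly, over all $(h,s,a)$, a policy that reaches $s$ at step $h$ with probability at least $p_{\min}$ and then plays $a$. Under $\omega=\frac12(\omega'+\omega_1)$, each pair $x$ has probability $\omega(x)\ge p_{\min}/(2S|\cA|H)$ at its step. Since the features span $\R^d$, this gives condition (a) of Definition~\ref{def:stable} with $R=\chi/p_{\min}$ for a suitable $\chi$.

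For any positive $w$ and any $z$, the vector $\xi(x)=\omega(x)\ip{z}{\psi_{w,\omega}(x)}$ minimizes $\sum_xw(x)\xi(x)^2/\omega(x)$ subject to $\sum_x\xi(x)\phi(x)=z$. The constraint matrix depends only on $\phi$, so the theorem gives condition (b).

For condition (c), fix $\kappa>0$ and minimize $\sum_{x,s'}(p_h(x,s')+\kappa)\xi(x,s')^2/\omega(x)$ subject to the constraint that
\[
b:=F(s')-\sum_x\xi(x,s')\phi(x)\quad\text{does not depend on }s'.
\]
This is a consistent linear system in $\xi$, whose matrix depends only on $\phi$ and $|\cS_{h+1}|$. For fixed $b$, the minimum equals $\sum_{s'}\|F(s')-b\|^2_{I_{p_h(\cdot,s')+\kappa}^{-1}}$. By the theorem, the optimal $\xi$, and hence the optimal $b=b_\kappa$, has norm at most $\chi\|F\|_\infty$ after enlarging $\chi$, uniformly in $\kappa$, $p_h$ and $\omega$. Any limit point of $b_\kappa$ as $\kappa\downarrow0$ is the required minimizer.

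For the library, let $\kappa=\eps/S$ and include every model with values in $\{\kappa2^j:j\ge0\}\cap(0,4]$. Rounding $p_h+\kappa$ upward gives an accurate model.

(b) Let $q_h=P_h(\cdot|x^0_h)$ for a fixed pair $x^0_h$. This dominates $\mu_h$ because the features span $\R^d$. Since the set of features is separable, we may choose $m_h$ so that $p_h\in[1/K,K]$ everywhere.

Let $\omega_1$ mix uniformly $H$ policies, the $h$-th of which has $\Lambda_h\succeq(\lamst/2)I$. Then $\Lambda_h(\omega)\succeq\lambda'I$ with $\lambda'=\lamst/(4H)$. Each $w$ in condition (b) has $\sup w/\inf w\le4K^2$, so $\|\psi_{w,\omega}\|_\infty\le4K^2/\lambda'=R$. Also $K^{-1}I\preceq\Sigma_h\preceq(K/\lambda')I$. So the minimizer $b=(\int\Sigma_hdq_h)^{-1}\int\Sigma_hF\,dq_h$ has norm at most $K^2\|F\|_\infty/\lambda'$. This proves stability.

Discard the members of $\mathcal P$ that are not linear in $\phi$ or that violate the ratio bound. For each remaining member, form its densities in the same way. Their sections are linear functions of $\phi$ with values in $[1/K,K]$. At each step, the set of such functions has a $1/(4K)$-net in the supremum norm, contained in the set, of size at most $(9K^2)^d$. Round each section to this net and double it. For the true kernel, the result satisfies $\frac32p_h\le f_h\le\frac52p_h$. It is therefore accurate with $\kappa=\min\{\eps,1/(2K)\}$.
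\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use a change of measure \cite{KCG} with two opposite perturbations of the rewards and transitions. Suppose that an $(\eps,\delta)$-PAC algorithm stops within $N$ episodes on $\cM$ with probability at least $1/2$. If it stops earlier, let it continue arbitrarily until episode $N$.

Average the laws of $x_h$ over these $N$ episodes. These averages are the marginals of a Markov policy $\omega'$, namely the one that draws $a_h$ from its conditional law given $s_h$. This follows by induction on $h$. (If $N=0$, take any $\omega'$.) Let $\omega=\frac12(\omega'+\omega_1)$, and choose $\pi\in\Pi$ with
\[
v:=v(\pi,\pist;\omega)\ge\rF\Dbar(\pi)^2/2 .
\]
We drop $\pi,\pist$ and $\omega$ from the notation $y_h,F_h,\Lambda_h,\Sigma_h$.

\paragraph{The perturbation.}
Let $b_h$ be a minimizer in \eqref{eq:v} with $\|b_h\|\le2HR$. Define
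\[
z_h=\Lambda_h^{-1}y_h,\qquad n_h(s')=\Sigma_h(s')(F_h(s')-b_h),\qquad d\nu_h=n_h\,dq_h .
\]
Optimality of $b_h$ gives $\nu_h(\cS_{h+1})=0$. Therefore
\begin{equation}\label{eq:deriv}
\sum_h\big(\ip{y_h}{z_h}+\nu_h[F_h]\big)=v .
\end{equation}
By stability, Lemma~\ref{lem:gm} and the Cauchy--Schwarz inequality,
\[
|\ip{\phi(x)}{n_h(s')}|\le4HR^2p_h(x,s'),\qquad \|z_h\|\le\sqrt{Rv},\qquad \int\|n_h\|\,dq_h\le\Big(v\int\|\Sigma_h\|\,dq_h\Big)^{1/2}\le\sqrt{2dRv}.
\]
Let $\eta=4\Dbar(\pi)/v$ and $\beta=\eta\sqrt{2dRv}$. Then $\eta\le8/(\ebar\rF)$ and $\eta^2v\le32/\rF$. For large enough $C$, the hypothesis on $\rF$ gives
\[
4HR^2\eta\le\tfrac12,\qquad \beta^2\le\frac{\ebar}{64H^3}\le\frac1{64}.
\]
Let $\cM_\pm$ have parameters $\theta_h\pm\eta z_h$ and $\mu_h\pm\eta\nu_h$, with Bernoulli rewards. Its kernels have total mass one and satisfy $P_h^\pm\ge P_h/2$. They are therefore valid, and Assumption~\ref{asm:rank} still holds. Its mean rewards lie in $[1/8,7/8]$, and the norms in Definition~\ref{def:lin} grow by at most $\beta\le1/8$. So the PAC guarantee applies to both $\cM_+$ and $\cM_-$.

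\paragraph{No policy is good for both alternatives.}
For a policy $\pi'$, let $g_h(x)=\eta\ip{\phi(x)}{z_h+\int V_{h+1}^{\pi'}d\nu_h}$, so that $|g_h|\le H\beta$. Telescoping $V^{\pi'}$ along a trajectory of $\cM_\pm$ shows that the value of $\pi'$ in $\cM_\pm$ is
\[
V_\pm^{\pi'}=V_0^{\pi'}\pm\sum_h\E_{\cM_\pm,\pi'}\,g_h(x_h).
\]
The laws of $x_h$ under $\cM_\pm$ and $\cM$ differ by at most $H\beta$ in $L^1$. With $J(\pi')=\sum_h\E_{\cM,\pi'}\,g_h(x_h)$, it follows that
\[
|V_\pm^{\pi'}-V_0^{\pi'}\mp J(\pi')|\le H^3\beta^2\le\ebar/64 .
\]
By \eqref{eq:deriv}, $J(\pi)-J(\pist)=\eta v=4\Dbar(\pi)$.

Suppose that $\pi'\in\Pi$ is $\eps$-optimal in both alternatives. Then $V_+^{\pi'}+V_-^{\pi'}\ge V_+^\pi+V_-^{\pist}-2\eps$, which gives
\[
2V_0^{\pi'}\ge2V_0^{\pist}-\Delta(\pi)+4\Dbar(\pi)-2\eps-\ebar/16>2V_0^{\pist},
\]
a contradiction. So for one of the two signs, the event that the algorithm stops within $N$ episodes with an answer that is wrong for $\cM_\pm$ has probability at least $1/4$ under $\cM$. Under $\cM_\pm$ it has probability at most $\delta$. By data processing, the KL divergence between the two laws of the first $N$ episodes is at least
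\[
\tfrac14\log(1/\delta)-\log2\ge\tfrac1{20}\log(1/\delta).
\]

\paragraph{The divergence is small.}
At a pair $x$, the reward contributes at most $10\eta^2\ip{\phi(x)}{z_h}^2$ to the divergence. Since $P_h^\pm\ge P_h/2$, the transition contributes at most $2\eta^2\int\ip{\phi(x)}{n_h}^2/p_h(x,\cdot)\,dq_h$, with $0/0=0$.

For every vector $z$ and $p=p_h(\cdot,s')$ we have $\E_\omega[\ip{\phi}{I_{p+\kappa}^{-1}z}^2/(p+\kappa)]=\|z\|^2_{I_{p+\kappa}^{-1}}$. Fatou's lemma, as $\kappa\downarrow0$, then gives
\[
\E_\omega\frac{\ip{\phi(x_h)}{n_h(s')}^2}{p_h(x_h,s')}\le\|F_h(s')-b_h\|^2_{\Sigma_h(s')} .
\]
Expectations of nonnegative functions under $\omega'$ are at most twice those under $\omega$. By the chain rule, the divergence is at most $20N\eta^2v\le640N/\rF$. Comparing the two bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

\paragraph{Construction.}
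Actions are pairs $(i,j)\in\{\pm1\}^2$. Let $\cS_1=\{s_1\}$. States at step $2$ are triples $(g,\ell,e)\in\{\pm1\}\times[n]\times\{\pm1\}$, and later states are signs $g$. The features are
\[
\phi(s_1,(i,j))=(1,i,j)/\sqrt3,\qquad \phi(s,(i,j))=(1,g,j)/\sqrt3\quad\text{at a later state with sign }g .
\]
Rewards are Bernoulli, with mean $1/2$ at step $1$ and mean $1/2+g/4$ afterwards. For $\sigma\in\{\pm1\}^n$, the MDP $\cM_\sigma$ has
\[
P_1\big((g,\ell,e)\mid s_1,(i,j)\big)=\frac{1+(1-H^{-2})\,j\,e\,\sigma_\ell}{4n},\qquad P_h(g'\mid g)=\frac{1+(1-H^{-1})gg'}{2}\quad(h\ge2).
\]
These are linear in $\phi$, with norms at most $\sqrt6\le\frac32\sqrt3$. Uniformly random actions give $\Lambda_h=I/3$ at every step. Likelihood ratios are at most $2H^2$, so Proposition~\ref{prop:settings}(b) gives $\mathrm{poly}(H)$-stability.

Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\pm$ plays $(\pm1,1)$ at step $1$ and $(1,1)$ afterwards. Under every policy,
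\[
V_2=\frac{H-1}2+Gg,\qquad G=\frac H4\big(1-(1-1/H)^{H-1}\big)\ge\frac H8 .
\]

\paragraph{Part (a).}
The two policies have equal values, so $\ebar=\eps$, and Proposition~\ref{prop:compare} gives $\rP\ge H^5/\eps^2$. For $h\ge2$ we have $y_h=0$ and $F_h=0$. At step $1$ we have $y_1=\pm(0,2,0)/\sqrt3$ and $F_1=y_1V_2$.

Take uniformly random actions, so that $\|y_1\|^2_{\Lambda_1^{-1}}=4$, and let $q_1$ be uniform. For each $s'$, the density $p_1(\cdot,s')$ does not depend on $i$, and it equals $H^{-2}$ for one value of $j$. So the second coordinate vector is an eigenvector of the information matrix, with eigenvalue at least $H^2/6$. Thus $\|F_1(s')\|^2_{\Sigma_1(s')}\le H^2\cdot\frac43\cdot\frac6{H^2}=8$, and $\rF\le12/\eps^2$.

\paragraph{Part (b).}
We may assume $N\le\sqrt{n/2}$. Let $\cM_0$ be the MDP in which $P_1$ is uniform for every action, with everything else unchanged.

Draw $\sigma$ uniformly at random. The labels $\ell$ are independent and uniform across episodes. As long as no label repeats, the sign $\sigma_\ell$ is fresh, so the state at step $2$ is uniform given the past. The mixture of the $\cM_\sigma$ is therefore within total variation $N^2/(2n)\le1/4$ of $\cM_0$ over $N$ episodes.

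Hence, on $\cM_0$, the algorithm stops within $N$ episodes with probability at least $1/4$. By symmetry, we may assume that it stops in this time and returns $\pi_-$ with probability at least $1/8$.

Let $\cM'$ have $P_1((g,\ell,e)\mid s_1,(i,j))=(1+\eta ig)/(4n)$, where $\eta=8\eps/H\le1/2$. It satisfies Definition~\ref{def:lin} and Assumption~\ref{asm:rank}. In $\cM'$, the policy $\pi_-$ has gap $2\eta G\ge2\eps$, so the same event has probability at most $1/32$. Each episode contributes $-\frac12\log(1-\eta^2)\le\eta^2$ to the divergence from $\cM_0$ to $\cM'$. Pinsker's inequality gives $\sqrt{N\eta^2/2}\ge3/32$, that is, $N\ge cH^2/\eps^2$. \qed

\end{document}
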